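# Consistent and optimal estimation of the missing mass for feature models with arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a feature model each observation is a finite random set, and the missing mass is the conditional mean number of new features in the next observation. For independent features, no estimator is universally consistent under multiplicative loss, whereas the Good–Turing estimator is consistent if the feature probabilities are regularly varying. We drop both independence and regular variation. For every law with finite mean size we identify the optimal order $\rho_n$ of the relative error. The Good–Turing estimator attains it, and no estimator does better, even if it knows the law up to a factor arbitrarily close to one. This holds outside a set of sample sizes of arbitrarily small logarithmic density, and exceptional sizes do occur. We deduce a necessary and sufficient condition for consistent estimation. Under regular variation of index $\alpha$, the condition says that no observation holds a non-vanishing share of the singletons. For power laws, a moment of order $1/\alpha$ for the number of features per observation gives strong consistency under any dependence, while all lower moments together do not suffice for any estimator. We also obtain asymptotic confidence intervals that allow for dependence.

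## 1 Introduction

Feature models describe data in which each observation displays a finite set of features, such as the variants in a genome or the species found at a site. Let $Y,Y_1,Y_2,\ldots$ be independent finite subsets of $\mathbb N$ with unknown law $P$, and let $p_j=P(j\in Y)$. Write $X_{n,j}$ for the number of $i\le n$ with $j\in Y_i$, and $U_n=\{j:X_{n,j}=0\}$ for the set of unseen features. The next observation brings $S_n=|Y_{n+1}\cap U_n|$ new features. The missing mass and its mean are
$$
M_n=\mathbb E[S_n\mid Y_1,\ldots,Y_n]=\sum_{j\in U_n}p_j,\qquad m_n=\sum_{j\ge1}p_j(1-p_j)^n .
$$
Since $M_n\to0$, an estimator $\hat T_n$ is judged by the multiplicative loss $L(\hat T_n,M_n)=|\hat T_n/M_n-1|$. It is called consistent if this loss tends to zero in probability. The Good–Turing estimator (Good (1953)) is $\hat M_n=K_{n,1}/n$, where $K_{n,1}$ is the number of singletons, that is, of features seen exactly once.

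Ayed et al. (2019a) studied the Bernoulli product model, in which the events $\{j\in Y\}$ are independent. They proved that no estimator is consistent for all $(p_j)$, and that $\hat M_n$ is strongly consistent when $(p_j)$ is regularly varying. Ayed et al. (2019b) gave additive minimax rates and confidence intervals in the same model. For species sampling, where $|Y|=1$, multiplicative loss is treated by Ohannessian and Dahleh (2012), Mossel and Ohannessian (2015), Ben-Hamou et al. (2017), Ayed et al. (2018) and Favaro and Naulet (2023). Mossel and Ohannessian ask which families of laws allow consistent estimation.

Independence fails in the motivating applications, because variants are inherited together and species share habitats. The closest work that dispenses with it is Eriksson (2026), who obtains risk bounds for predicting unseen species, and concentration inequalities for $K_{n,1}$, when $|Y|$ is bounded. Maurer (2022) and Feldman et al. (2026) bound the additive error of leave-one-out estimators in related problems with bounded targets.

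Here we assume only that $\mathbb E|Y|<\infty$. We show that the problem is governed by the unique solution $\rho_n\in(0,1]$ of
$$
\mathbb E\Big[S_n\min\Big\{1,\frac{S_n}{nm_n\rho_n}\Big\}\Big]=m_n\rho_n. \tag{1}
$$
The number $nm_n\rho_n$ is the uncentred version of the $K$-function of Klass (1980), which measures the fluctuations of a sum of $n$ independent copies of $S_n$. Theorems 2.1 and 4.1 show that, for every $P$ and at most sample sizes, $\rho_n$ is the best possible order of the relative error near $P$, and that $\hat M_n$ attains it. Theorem 4.2 deduces that three properties coincide: $\rho_n\to0$, consistency of $\hat M_n$ at $P$, and the existence of any estimator that is consistent near $P$. In general these are understood along a set of logarithmic density one. Under a doubling condition on $m_n$, which involves only the marginals, they coincide along all $n$.

For regularly varying marginals, the criterion becomes a statement about an observable statistic. Moreover, independence in the strong law of Ayed et al. (2019a) can be replaced by a sharp moment condition on $|Y|$. Regular variation alone is not enough for any estimator.

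Section 2 proves the lower bound, and Section 3 collects moment inequalities. Section 4 proves the matching upper bound and characterizes consistency. Section 5 treats regular variation, and Section 6 gives confidence intervals.

## 2 A lower bound for all estimators of the missing mass

Let $\mathscr P$ be the set of laws on finite subsets of $\mathbb N$ with $p_j>0$ for all $j$ and $\sum_jp_j<\infty$. For $P\in\mathscr P$ and $\eta\in(0,1/4]$, set
$$
\mathscr P_\eta(P)=\{Q\in\mathscr P:\ (1-\eta)P\le Q\le(1+\eta)P\}.
$$
Estimators may depend on $P$ and $\eta$. The symbols $\mathbb E,p_j,m_n,\rho_n$ always refer to $P$. We write $Q(\cdot)$ and $\mathbb E_Q$ when the sample is drawn from $Q$. For a function $h$ of one observation, let
$$
M_n[h]=\int h(y)\,|y\cap U_n|\,P(dy).
$$
Thus $M_n=M_n[1]$, and the missing mass under $Q$ is $M_n^Q=M_n[dQ/dP]$.

Put $\psi(x)=\min(x,x^2)$ and $e_n=\rho_nm_n$, so that (1) reads $n\mathbb E\psi(S_n/(ne_n))=1$. For $\theta\in[0,1]$ and $x,y\geq 0$,
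$$
\theta^2\psi(x)\le\psi(\theta x)\le\theta\psi(x),\qquad \psi(x+y)\le4\psi(x)+4\psi(y). \tag{2}
$$
It follows that
$$
n\mathbb E\psi(S_l/(ne_l))\le1\quad(1\le l\le n),\qquad \rho_n^2\le n\mathbb E\psi(S_n/(nm_n))\le\rho_n. \tag{3}
$$
Since $S_n$ is stochastically decreasing in $n$, the first inequality shows that $e_n$ is nonincreasing. If $S\ge0$ and $\Psi=n\mathbb E\psi(S/t)$, splitting at $t$ gives
$$
\mathbb ES\le t\big(\sqrt{\Psi/n}+\Psi/n\big). \tag{4}
$$
In particular $\rho_n\ge1/(2\sqrt n)$. Throughout, $n\ge8$ and $n'=\lfloor n/4\rfloor$.

**Definition 2.1.** Let $A>1$. A sample size $n$ is *sparse* if $nm_{n'}\le1/2$. It is *$A$-regular* if $m_{n'}\le Am_n$ and $e_{n'}\le Ae_n$. We denote by $\mathcal N_A$ the set of sizes that are sparse or $A$-regular.

If $n$ is sparse, then $\rho_n=1$, because $S_n$ is integer valued. If it is not, then $m_{n'}\ge e_{n'}\ge m_{n'}/\sqrt n\ge n^{-2}$.

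The upper logarithmic density of $E\subset\mathbb N$ is $\limsup_N(\log N)^{-1}\sum_{n\in E,\,n\le N}1/n$. In this sense most sizes belong to $\mathcal N_A$, whatever $P$ is.

**Proposition 2.1.** *If $(a_n)$ is positive and nonincreasing, the set $\{n:a_{n'}\ge n^{-2},\ a_{n'}>Aa_n\}$ has upper logarithmic density at most $6/\log A$. Hence the complement of $\mathcal N_A$ has upper logarithmic density at most $12/\log A$.*

*Proof.* Let $f(l)=\log\max\{a_l,1/(AN^2)\}$. Each $n\le N$ in the set satisfies $f(n')-f(n)\ge\log A$. Moreover,
$$
\sum_{8\le n\le N}\frac{f(n')-f(n)}n\le\sum_{l<N}\big(f(l)-f(l+1)\big)\sum_{n=l+1}^{4l+3}\frac1n\le3\big(f(1)-f(N)\big)\le6\log N+O(1).
$$
For the second claim, apply the first to $m_n$ and to $e_n$. $\square$

**Theorem 2.1.** *For each $A>1$ and $\eta\in(0,1/4]$ there is $c>0$ with the following property. For every $P\in\mathscr P$, every infinite $\mathcal N\subset\mathcal N_A$ and every estimator $\hat T_n$, some $Q\in\mathscr P_\eta(P)$ satisfies*
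$$
\limsup_{n\in\mathcal N}\ Q\big(L(\hat T_n,M_n^Q)\ge c\rho_n\big)\ge c .
$$

The law $Q$ does not depend on $n$.

### 2.1 Proof of Theorem 2.1

We tilt $P$ by truncated linear functions, as in instance-wise lower bounds for mean estimation (Dang et al. (2023)). Binary perturbations at infinitely many scales appear in Mossel and Ohannessian (2015). The final passage from a prior to a single law follows Ayed et al. (2018, 2019a).

We begin with tools that are also used later. Given $\lambda\ge1$ and $n\ge4\lambda$, call the features in $R=R_n=\{j:p_j\le\lambda/n\}$ *rare*, and let $W=W(Y)=|Y\cap R|$.

**Lemma 2.1.** *We have*
$$
\mathbb EW\le e^{2\lambda}m_n,\qquad\sum_{j\notin R}p_j(1-p_j)^n\le e^{-\lambda/2}m_{n'}, \tag{5}
$$
*and, for all $t>0$,*
$$
e^{-4\lambda}\,\mathbb E\psi(W/t)\le\mathbb E\psi(S_n/t)\le4\,\mathbb E\psi(W/t)+4e^{-\lambda/2}\,\mathbb E\psi(S_{n'}/t). \tag{6}
$$

*Proof.* We have $(1-p_j)^n\ge e^{-2\lambda}$ on $R$ and $(1-p_j)^{n-n'}\le e^{-\lambda/2}$ off $R$. This gives (5).

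Given $Y_{n+1}$, write $|Y_{n+1}\cap U_n\cap R|=\theta W(Y_{n+1})$. Here $\theta\in[0,1]$ has conditional mean at least $e^{-2\lambda}$. Given also $Y_1,\ldots,Y_{n'}$, write $|Y_{n+1}\cap U_n\cap R^c|=\theta'|Y_{n+1}\cap U_{n'}|$. Here $\theta'\in[0,1]$ has conditional mean at most $e^{-\lambda/2}$. Now (6) follows from (2) and Jensen's inequality. $\square$

We shall often use the fact that
$$
\theta\in[0,1],\quad\mathbb E\theta\ge2\kappa\quad\Longrightarrow\quad P(\theta\ge\kappa)\ge\kappa. \tag{7}
$$
Next, each $Q\in\mathscr P_\eta(P)$ is a mixture giving weight $3/4$ to $P$. By Hoeffding's inequality, $\lfloor n/2\rfloor$ draws from $Q$ include $n'$ draws from $P$, except with probability at most $e^{-n/24}$. Thus there is a coupling in which, outside an event of that probability,
$$
U_{\lfloor n/2\rfloor}\text{ for the }Q\text{-sample}\ \subset\ U_{n'}\text{ for a }P\text{-sample}. \tag{8}
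$$

*Step 1: one scale.* Fix $\lambda$ with $4A^2e^{-\lambda/2}\le1/2$. Let $t=ne_n$, $h_n=\min(1,W/t)$ and $H=e^{4\lambda}$. By (6) and the Cauchy–Schwarz inequality,
$$
n\mathbb Eh_n^2\le H,\qquad\mathbb Eh_n\le\sqrt{P(W>0)H/n}=o(\rho_n), \tag{9}
$$
since $P(W>0)\le\sum_{j\in R}p_j\to0$. We claim that there is $c_0\in(0,1]$, depending only on $A$, such that for all large $n\in\mathcal N_A$ and all $Q\in\mathscr P_\eta(P)$,
$$
Q\big(M_n[h_n]\ge c_0\rho_nM_n\big)\ge c_0. \tag{10}
$$

If $n$ is sparse, then $h_n=\mathbf 1\{W>0\}$, so $M_n[h_n]=M_n$ whenever $U_n\subset R$. By (8),
$$
Q(U_n\not\subset R)\le e^{-n/24}+\sum_{j\notin R}(1-p_j)^{n'}\le e^{-n/24}+nm_{n'}\le e^{-n/24}+\tfrac12 ,
$$
and (10) follows.

If $n$ is $A$-regular, (2) and (3) give $n\mathbb E\psi(S_{n'}/t)\le A^2$. Hence $n\mathbb E\psi(W/t)\ge1/8$ by (6), that is, $\mathbb E[h_nW]\ge e_n/8$. Also,
$$
M_n[h_n]\ge\sum_{j\in R\cap U_n}\mathbb E[h_n(Y);\,j\in Y],
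$$
and the same sum over all of $R$ equals $\mathbb E[h_nW]$. Under $Q$, each rare feature is unseen with probability at least $2\kappa:=e^{-4\lambda}$. So (7) gives $Q(M_n[h_n]\ge\kappa e_n/8)\ge\kappa$. By (8) and Markov's inequality, $Q(M_n>4Am_n/\kappa)\le\kappa/4+e^{-n/24}$. These two bounds prove (10).

*Step 2: separating the scales.* For large $n_1<n_2<\cdots$ in $\mathcal N$, put
$$
g_k(y)=h_{n_k}(y)\,\mathbf 1\{y\cap R_{n_{k+1}}=\emptyset\}.
$$
The sets $R_n$ decrease, so the $g_k$ have disjoint supports. Furthermore,
$$
0\le M_{n_k}[h_{n_k}]-M_{n_k}[g_k]\le\mathbb E\big[|Y|;\,Y\cap R_{n_{k+1}}\ne\emptyset\big],
$$
and the right side vanishes as $n_{k+1}\to\infty$. We have $M_{n_k}>0$ and $Q^{\otimes n_k}\le2^{n_k}P^{\otimes n_k}$. We can therefore choose the sizes recursively so that the event
$$
G_k=\{M_{n_k}[g_k]\ge c_0\rho_{n_k}M_{n_k}/2\}
$$
satisfies $Q(G_k)\ge c_0/2$ for every $Q\in\mathscr P_\eta(P)$.

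*Step 3: the prior.* For $\omega\in\{0,1\}^{\mathbb N}$, let $f_\omega=1+\eta\sum_k\omega_kg_k$ and $dQ_\omega=f_\omega\,dP/\mathbb Ef_\omega$. Then $Q_\omega\in\mathscr P_\eta(P)$. Fix $k$ and all coordinates except $\omega_k$. Write $n=n_k$, and use the subscripts $0,1$ for the two values of $\omega_k$.

Set $x=\eta c_0\rho_n/24$. On $G_k$, for large $k$, (9) gives
$$
\frac{M_n^{Q_1}}{M_n^{Q_0}}=\frac{1+\eta M_n[g_k]/M_n[f_0]}{1+\eta\,\mathbb Eg_k/\mathbb Ef_0}\ge\frac{1+\eta c_0\rho_n/4}{1+\mathbb Eh_n}\ge1+3x\ge\frac{1+x}{1-x}.
$$
Hence $G_k\subset F_0\cup F_1$, where $F_a=\{L(\hat T_n,M_n^{Q_a})\ge x\}$.

The ratio $dQ_1/dQ_0=(1+\eta g_k)\mathbb Ef_0/\mathbb Ef_1$ has variance at most $\mathbb Eg_k^2\le H/n$ under $Q_0$, because $Q_0\le P$ on the support of $g_k$. The Cauchy–Schwarz inequality then gives $Q_1(F_0)^2\le e^HQ_0(F_0)$. Since $Q_1(F_0)+Q_1(F_1)\ge c_0/2$, we obtain
$$
Q_0(F_0)+Q_1(F_1)\ge e^{-H}c_0^2/16 .
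$$

Let the coordinates of $\omega$ be independent fair bits. For all large $k$, the prior mean of the failure probability at size $n_k$ is at least $e^{-H}c_0^2/32$. By the reverse Fatou lemma, the upper limit of the failure probabilities is at least this large for some $\omega$. $\square$

## 3 Moment inequalities for dependent features

Laplace transforms no longer factorize over features, so we use only the independence of the observations.

**Proposition 3.1.** *Let $F=F(Y_1,\ldots,Y_n)$. Suppose that replacing any argument $y$ by $\emptyset$ changes $F$ by at most $w(y)$, whatever the other arguments are. Let $w=w(Y)$ be integrable, and let $t>0$, $q\ge2$ and $\Psi=n\mathbb E\psi(w/t)$. Then*
$$
\operatorname{Var}F\le n\mathbb Ew^2,\qquad\mathbb E|F-\mathbb EF|\le t\big(\sqrt\Psi+2\Psi\big),
$$
$$
\mathbb E|F-\mathbb EF|^q\le C_q\big\{(n\mathbb Ew^2)^{q/2}+n\mathbb Ew^q\big\}.
$$

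*Proof.* The first bound is the Efron–Stein inequality (Boucheron et al. (2013), Theorem 3.1). For the second, define $\tilde F$ by replacing each $Y_i$ with $w(Y_i)>t$ by $\emptyset$. Then $\mathbb E|F-\tilde F|\le t\Psi$ and $\operatorname{Var}\tilde F\le t^2\Psi$.

The Doob martingale differences of $F$ satisfy $|d_i|\le w(Y_i)+\mathbb Ew$. The third bound now follows from Rosenthal's inequality (Hall and Heyde (1980), Theorem 2.12), which bounds $\mathbb E|\sum d_i|^q$ by a constant times $\mathbb E(\sum\mathbb E[d_i^2\mid Y_1,\ldots,Y_{i-1}])^{q/2}+\sum\mathbb E|d_i|^q$. $\square$

We next use a leave-one-out computation, in the tradition of Rogers and Wagner (1978). See Eriksson (2026, Proposition 13) for a related Poissonized formula. Let $U^{(i)}$ be the set of features missed by all of $Y_1,\ldots,Y_n$ other than $Y_i$. For $D\subset\mathbb N$, set
$$
\xi_i(D)=\sum_{j\in D\cap U^{(i)}}\big(\mathbf 1\{j\in Y_i\}-p_j\big),
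$$
$$
Z(D)=\sum_{i\le n}\xi_i(D)=\sum_{j\in D}\big[(1-p_j)\mathbf 1\{X_{n,j}=1\}-np_j\mathbf 1\{X_{n,j}=0\}\big].
$$
We omit $D$ when $D=\mathbb N$. Each $\xi_i(D)$ has mean zero given the other observations. Moreover,
$$
K_{n,1}-nM_n=Z+r_n,\qquad r_n=\sum_jp_j\mathbf 1\{X_{n,j}=1\},\qquad\mathbb Er_n\le2m_{\lfloor n/2\rfloor}. \tag{11}
$$
The last bound uses $lp(1-p)^{l-1}\le1$ with $l=\lceil n/2\rceil$.

**Proposition 3.2.** *Let $t>0$ and $\Psi=n\mathbb E\psi(S_{\lfloor n/2\rfloor}/t)$. Then*
$$
\mathbb E|K_{n,1}-nM_n|\le5t\big(\sqrt\Psi+\Psi\big).
$$
*In particular, $\mathbb E|\hat M_n-M_n|\le10\,e_{\lfloor n/2\rfloor}$. Both bounds persist when $K_{n,1}$ and $M_n$ are restricted to a fixed set of features.*

*Proof.* Let $g$ be a $\{0,1\}$-valued function of an observation. Put $I_j=\mathbf 1\{j\in Y\}$, $u_j=g(Y)I_j$ and $\pi_{jk}=P(j\notin Y,\,k\notin Y)$. Define $Z^g(D)$ as $Z(D)$, with $u_j-\mathbb Eu_j$ in place of $I_j-p_j$ in each $\xi_i(D)$. If $\mathbb E[g(Y)|Y\cap D|^2]<\infty$, independence of the observations gives
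$$
\mathbb EZ^g(D)^2=\sum_{j,k\in D}\Big[n\operatorname{Cov}(u_j,u_k)\pi_{jk}^{n-1}+n(n-1)\operatorname{Cov}(u_j,I_k)\operatorname{Cov}(u_k,I_j)\pi_{jk}^{n-2}\Big]. \tag{12}
$$
Let $a_{jk}=\mathbb E[u_ju_k]$. The product of covariances is at most $a_{jk}^2+p_jp_k\,\mathbb Eu_j\,\mathbb Eu_k$. Since $a_{jk}\le p_j$ and $\pi_{jk}\le1-\max(p_j,p_k)$,
$$
(n-1)a_{jk}\pi_{jk}^{n-2}\le1,\qquad n(n-1)p_jp_k\pi_{jk}^{n-2}\le2 .
$$
Thus (12) is at most $3n\,\mathbb E[g(Y)|Y\cap D|^2]$, for any sample size $n\ge2$.

Take $g(y)=\mathbf 1\{|y\cap D|\le t\}$, and bound $Z^{1-g}(D)$ by the triangle inequality. This yields
$$
\mathbb E|Z(D)|\le t\big(\sqrt{3\Psi_D}+2\Psi_D\big),\qquad\Psi_D=n\mathbb E\psi(|Y\cap D|/t).
$$

Now split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Condition on one half, and let $D$ be the set of features it misses. The sum of the $\xi_i$ over the other half is then the statistic $Z(D)$ of that other half. By Jensen's inequality, $\mathbb E|Z|\le2t(\sqrt{3\Psi}+2\Psi)$. Adding the bound on $\mathbb Er_n$ from (11) and (4) proves the first claim.

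For the second claim, take $t=ne_{\lfloor n/2\rfloor}$ and use (3). Finally, restricting the features only decreases $\Psi$. $\square$

## 4 Optimality of the Good–Turing estimator and a characterization of consistency

The next result matches Theorem 2.1.

**Theorem 4.1.** *For each $A>1$ there is $C_A<\infty$ such that, for every $P\in\mathscr P$, every $\eta\in(0,1/4]$ and all large $n$ with $m_{n'}\le Am_n$,*
$$
\sup_{Q\in\mathscr P_\eta(P)}\mathbb E_Q\big[1\wedge L(\hat M_n,M_n^Q)\big]\le C_A\,\frac{e_{n'}}{m_n}.
$$
*For all large $n\in\mathcal N_A$, the left side is at most $AC_A\rho_n$.*

*Proof.* If $n$ is sparse, then $e_{n'}/m_n\ge\rho_n=1$ and there is nothing to prove. Otherwise $e_{n'}\ge n^{-2}$. Set $t=ne_{n'}$. By (8), (3) and $Q\le2P$,
$$
n\mathbb E_Q\psi(S_{\lfloor n/2\rfloor}/t)\le2+2e^{-n/24}\,\mathbb E|Y|/e_{n'}\le3
$$
for large $n$. Proposition 3.2, applied to $Q$, gives $\mathbb E_Q|\hat M_n-M_n^Q|\le24e_{n'}$.

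It remains to bound the denominator of the loss. Choose $\lambda$ with $Ae^{-\lambda/2}\le1/2$, and let $F=n\sum_{j\in R\cap U_n}p_j$. Then $M_n^Q\ge3F/(4n)$. By (5), $\sum_{j\in R}p_j\ge m_n/2$, so $\mathbb E_QF\ge e^{-4\lambda}nm_n/2$.

Proposition 3.1 applies to $F$ with $w=\lambda W$. By (6), $n\mathbb E_Q\psi(W/t)\le2e^{4\lambda}$. Hence $\mathbb E_Q|F-\mathbb E_QF|$ is at most a constant times $t$, and Markov's inequality gives
$$
Q(M_n^Q<c\,m_n)\le C\,e_{n'}/m_n, \tag{13}
$$
with $c,C>0$ depending only on $A$. The two bounds together prove the theorem. $\square$

**Theorem 4.2.** *Let $P\in\mathscr P$ and $\eta\in(0,1/4]$, and consider the following statements.*

*(i) $\rho_n\to0$.*

*(ii) $\hat M_n$ is consistent at $P$.*

*(iii) $\hat M_n$ is consistent uniformly over $\mathscr P_\eta(P)$.*

*(iv) Some estimator is consistent at every $Q\in\mathscr P_\eta(P)$.*

*If one of them holds along a set of sample sizes of logarithmic density one, not depending on $Q$, then all of them hold along such a set. If $\sup_nm_n/m_{2n}<\infty$, they are also equivalent along the full sequence.*

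*Proof.* We first prove the following claim: if $m_{n'}\le Am_n$ and $\hat M_n$ is consistent at $P$ along some sequence of sizes, then $\rho_n\to0$ along that sequence.

By (5), for every $\lambda$ and large $n$, the ratio $M_n/m_n$ is at most $e^{2\lambda}$ plus a nonnegative variable of mean at most $Ae^{-\lambda/2}$. Since $(M_n-\hat M_n)^+\le M_n(1\wedge L(\hat M_n,M_n))$, consistency implies
$$
\mathbb E(M_n-\hat M_n)^+=o(m_n).
$$
Fix $\lambda$ and $\varepsilon>0$, and let
$$
B=\{y:W(y)>\varepsilon nm_n\},\qquad\text{so that}\qquad nP(B)\le e^{2\lambda}/\varepsilon. \tag{14}
$$
Let $E$ be the event that none of $Y_1,\ldots,Y_n$ lies in $B$. Because $\xi_1$ is conditionally centred,
$$
\begin{aligned}
-\mathbb E[\xi_1;E]&=\mathbb E[\xi_1;\,Y_1\in B,\ Y_2,\ldots,Y_n\notin B]\\
&\ge(1-P(B)-\lambda/n)^{n-1}\,\mathbb E[W;B]-P(B)\,m_{n-1}.
\end{aligned}
$$
With (11) and (14), this gives
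$$
\mathbb E[M_n-\hat M_n;E]\ge c\,\mathbb E[W;B]-O(m_n/n)
$$
for some $c=c(\lambda,\varepsilon)>0$. Therefore
$$
\mathbb E[W;\,W>\varepsilon nm_n]=o(m_n)\qquad\text{for all }\lambda\text{ and }\varepsilon. \tag{15}
$$
By (5) and (15), $n\mathbb E\psi(W/(nm_n))\le\varepsilon e^{2\lambda}+o(1)$ for every $\varepsilon$, so this quantity tends to zero. Then (3) and (6) give $\limsup\rho_n^2\le4Ae^{-\lambda/2}$. Letting $\lambda\to\infty$ proves the claim.

Clearly (iii) implies (ii) and (iv). Along any infinite subset of $\mathcal N_A$, (i) implies (iii) by Theorem 4.1, and (iv) implies (i) by Theorem 2.1. Also (ii) implies (i) there. Indeed, $P(K_{n,1}=0)\ge1-nm_{n-1}\ge1/2$ at sparse sizes, so only finitely many of the sizes are sparse, and the claim covers the others.

A nonnegative sequence $x_n$ tends to zero along a set of logarithmic density one if and only if every set $\{n:x_n>\varepsilon\}$ has logarithmic density zero. Letting $A\to\infty$ in Proposition 2.1 therefore proves the first assertion.

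Finally, suppose $\sup_nm_n/m_{2n}<\infty$. Then $m_{n'}\le Am_n$ for some $A$ and all $n$. Since $e_{n'}/m_n\le A\rho_{n'}$, (i) implies (iii). The claim shows that (ii) implies (i). Every size with $\rho_n\ge\delta$ is $(A/\delta)$-regular, so (iv) implies (i) by Theorem 2.1. $\square$

**Example.** For independent features, $\mathbb ES_n^2\le(1+\mathbb E|Y|)m_n$. Since $S_n$ is integer valued, (1) gives $\rho_n\asymp1\wedge(nm_n)^{-1/2}$.

Even in this case, the exceptional set in Theorem 4.2 cannot be removed. In the spirit of the examples of Barbour and Gnedin (2009), take a group of $k$ independent features of probability $1/k!$ for each $k\ge2$. For $n=xk!$ with $1\le x<k+1$, we have $nm_n\ge kxe^{-2x}+xe^{-2}$. Hence $nm_n\to\infty$ and $\rho_n\to0$.

Now take $n=\lfloor k!\log k\rfloor$. The number of unseen features in group $k$ converges in law to a Poisson variable $N$ of mean one, and each contributes about $\log k$ to $nM_n$. Group $k+1$ contributes $(1+o_P(1))\log k$ to $nM_n$. Each of these two groups has $(1+o_P(1))\log k$ singletons, and the other groups are negligible. Thus $M_n/\hat M_n\to(1+N)/2$ in law.

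## 5 Regularly varying feature probabilities

In this section $\bar\nu(x)=\#\{j:p_j\ge x\}\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, with $\alpha\in(0,1)$ and $\ell$ slowly varying. Put $b_n=\bar\nu(1/n)$, and let $K_n$ be the number of features seen. Expectations depend only on the marginals, so the classical asymptotics apply (Karlin (1967), Gnedin et al. (2007)):
$$
\mathbb EK_n\sim\Gamma(1-\alpha)b_n,\qquad\mathbb EK_{n,1}\sim nm_n\sim\alpha\Gamma(1-\alpha)b_n. \tag{16}
$$
In particular, Theorem 4.2 holds along the full sequence.

We write $\lesssim$ for an inequality up to a constant not depending on $n$. By Karamata's theorem, $\sum_j\min(p_j,x)=\int_0^x\bar\nu\sim x\bar\nu(x)/(1-\alpha)$. Potter's bounds (Bingham et al. (1987)) then give, for large $n$ and every set $B$ of observations with $nP(B)\le1$,
$$
n\mathbb E[|Y|;B]\le n\sum_j\min\{p_j,P(B)\}\lesssim b_n\,(nP(B))^{(1-\alpha)/2}. \tag{17}
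$$

Let $s_i=|Y_i\cap U^{(i)}|$ be the number of singletons held by observation $i$. The following criterion is analogous to that of O'Brien (1980) for the relative stability of sums.

**Theorem 5.1.** *The four statements of Theorem 4.2 hold if and only if*
$$
\max_{i\le n}s_i\big/K_{n,1}\to0\quad\text{in probability},
$$
*with the convention $0/0=1$. They hold whenever $nP(|Y|>b_n)\to0$.*

*Proof.* Suppose $\rho_n\to0$. By (3), $nP(S_n>\varepsilon nm_n)\le\rho_n/\psi(\varepsilon)\to0$. Each $s_i$ is distributed as $S_{n-1}$, so $\max_is_i=o_P(nm_n)$. By consistency and (13), $K_{n,1}\ge c\,nm_n/2$ with probability tending to one. The ratio therefore vanishes.

For the other assertions, let $B$ be as in (14). It suffices to prove that $nP(B)\to0$ for all $\lambda$ and $\varepsilon$. Indeed, (17) then gives (15), which we have shown to imply $\rho_n\to0$.

If $nP(|Y|>b_n)\to0$, this is immediate, because $\varepsilon nm_n\ge b_{\lfloor\delta n\rfloor}$ for some $\delta>0$ and all large $n$.

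If the ratio vanishes, then $\max_is_i=o_P(nm_n)$ by (16). Suppose $nP(B)$ stays away from zero along a subsequence. It is bounded by (14), so with probability bounded below exactly one observation $Y_i$ lies in $B$. Given this event, $i$ and $Y_i$, each rare feature of $Y_i$ is missed by the other observations with probability at least $2\kappa:=e^{-4\lambda}$. By (7), $s_i\ge\kappa\varepsilon nm_n$ with conditional probability at least $\kappa$. This is a contradiction. $\square$

**Theorem 5.2.** *If $\sum_nP(|Y|>b_n)<\infty$, then $\hat M_n/M_n\to1$ almost surely. When $\ell$ is constant, the condition is $\mathbb E|Y|^{1/\alpha}<\infty$.*

*Proof.* Fix $q>\max(2,1/\alpha)$. For $n$ with $b_n\ge1$, let
$$
\delta_n=n\mathbb E\min(1,|Y|/b_n)^q .
$$
Let $N(x)=\#\{n:b_n<x\}$. Since $q\alpha>1$, Karamata's theorem gives $\sum_n\min(1,x/b_n)^q\lesssim N(x)+1$, uniformly in $x$. The hypothesis says that $\mathbb EN(|Y|)<\infty$, so $\sum_n\delta_n/n<\infty$. As $\delta_n/n$ is nonincreasing, $\delta_n\to0$, and $\delta_n$ is summable along every geometrically growing sequence. Fix $\theta>1$ and put $n_k=\lfloor\theta^k\rfloor$.

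Let $B_n=\{y:|y|>b_n\}$, so that $nP(B_n)\le\delta_n$. If $0\le\zeta\le|Y|$ and $n\mathbb E\zeta\lesssim b_n$, Hölder's inequality and (17) give
$$
\frac{n\mathbb E[\zeta^2;Y\notin B_n]}{b_n^2}\lesssim\delta_n^{1/(q-1)},\qquad\frac{n\mathbb E[\zeta;Y\in B_n]}{b_n}\lesssim\delta_n^{(1-\alpha)/2}. \tag{18}
$$
Take $Y=Y_{n+1}$ and $\zeta=S_n$, and use (3). We find that $\rho_n^d\lesssim\delta_n$ for some integer $d\geq 1$.

*Rare features.* Fix $\lambda$, and let $F$ be one of
$$
\sum_{j\in R}\mathbf 1\{X_{n,j}\ge1\},\qquad\sum_{j\in R}\mathbf 1\{X_{n,j}\ge2\},\qquad n\sum_{j\in R\cap U_n}p_j .
$$
Define $\tilde F$ by replacing the observations in $B_n$ by $\emptyset$. Then $P(F\ne\tilde F)\le\delta_n$, and $|\mathbb EF-\mathbb E\tilde F|=o(b_n)$ by (18) with $\zeta=W$.

Apply Proposition 3.1 to $\tilde F$, with $w=\lambda W\mathbf 1_{B_n^c}$ and exponent $2q-2\ge q$. Together with (18), it gives
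$$
\mathbb E|\tilde F-\mathbb E\tilde F|^{2q-2}\lesssim b_n^{2q-2}\,\delta_n .
$$
By the Borel–Cantelli lemma, $(F-\mathbb EF)/b_n\to0$ almost surely along $(n_k)$.

*Other features.* Their number is at most $(1+o(1))\lambda^{-\alpha}b_n$, which controls their contribution to the two counts.

To control their missing mass, fix $\varepsilon>0$ and take $d$ disjoint subsamples of size $l=\lfloor n/d\rfloor$. In one subsample, let $M'$ and $K'$ be the missing mass and the singleton count restricted to $R_n^c$. For large $\lambda$ and $n$, we have $K'/l\le|R_n^c|/l\le\varepsilon m_n/2$. Proposition 3.2 thus gives $P(M'>\varepsilon m_n)\lesssim\rho_{\lfloor l/2\rfloor}$.

A feature missed by the whole sample is missed by each subsample, and the subsamples are independent. Hence
$$
P\Big(\sum_{j\in U_n\setminus R}p_j>\varepsilon m_n\Big)\lesssim\rho_{\lfloor l/2\rfloor}^{\,d}\lesssim\delta_{\lfloor l/2\rfloor},
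$$
which is summable along $(n_k)$. The mean of this sum is controlled by (5).

*Conclusion.* Let $\lambda\to\infty$ and $\varepsilon\to0$ along countable sets. We find that $K_n$, $K_n-K_{n,1}$ and $M_n$ are almost surely equivalent to their means along $(n_k)$. All three are monotone in $n$ and have regularly varying means. Letting $\theta\downarrow1$ extends the equivalences to all $n$, as in Karlin (1967). The theorem follows from (16). $\square$

The next result shows that $o(1/n)$ in Theorem 5.1 cannot be replaced by $O(1/n)$, even if the list of feature probabilities is known exactly. In particular, the exponent $1/\alpha$ in Theorem 5.2 is sharp.

**Theorem 5.3.** *For every regularly varying $(p_j)$ of index $\alpha\in(0,1)$, there is a family of laws with the following properties.*

*(i) The marginals of each law are a rearrangement of $(p_j)$.*

*(ii) The law of $|Y|$ is the same throughout the family, and $P(|Y|>b_n)=O(1/n)$. Hence all moments of order less than $1/\alpha$ are finite.*

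*(iii) No estimator is consistent at every law in the family.*

*Proof.* Sort the $p_j$ in decreasing order. They are then regularly varying in $j$ with index $-1/\alpha$. Partition $\mathbb N$ into the blocks
$$
D_{k,a}=\{a4^k,\ldots,(a+1)4^k-1\},\qquad k\ge0,\quad a=1,2,3 .
$$
Give each block an independent uniform variable on $[0,1]$, and put $j$ in $Y$ when the variable of its block is at most $p_j$. For a binary sequence $\omega$, obtain $P_\omega$ by exchanging the labels of $D_{k,1}$ and $D_{k,3}$ whenever $\omega_k=1$. This gives (i).

If $|Y|\ge4^k$, then $Y$ meets a block of generation at least $k$. This has probability at most $3\sum_{l\ge k}p_{4^l}\lesssim p_{4^k}$. Hence $P(|Y|>b_n)\lesssim p_{b_n+1}<1/n$, which proves (ii).

For (iii), let $J=4^k$ and $n=\lfloor1/p_J\rfloor$, so that $m_n\asymp J/n$. Fix all coordinates except $\omega_k$. Let $E$ be the event that one observation contains all labels in $D_{k,1}$, the others contain none of them, and no label in $D_{k,3}$ is seen. Under the two values of $\omega_k$, its probabilities are
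$$
np_{2J-1}(1-p_J)^{n-1}(1-p_{3J})^n\qquad\text{and}\qquad np_{4J-1}(1-p_{3J})^{n-1}(1-p_J)^n .
$$
Both have positive limits. Given $E$, the sample has the same law in the two cases.

On $E$, the two missing masses are $M^\circ+\sum_{j\in D_{k,3}}p_j$ and $M^\circ+\sum_{j\in D_{k,1}}p_j$. Here $M^\circ$ comes from the other blocks, is independent of $E$, and has mean at most $m_n$. The two sums are $O(m_n)$ and differ by at least $J(p_{2J}-p_{3J})\asymp m_n$. So, with conditional probability at least $1/2$, the ratio of the two missing masses exceeds a fixed constant greater than one.

Consequently there is $c>0$ such that, for any estimator and all large $k$, the two probabilities of a loss of at least $c$ add up to at least $c$. Averaging over fair bits and applying the reverse Fatou lemma, as in Section 2.1, proves (iii). $\square$

## 6 Confidence intervals under dependence

For $i\ne l$, let $d_{il}$ be the number of features displayed by observations $i$ and $l$ and by no other. Put $d_{ii}=s_i$ and
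$$
V=\sum_{i,l\le n}d_{il}^2 .
$$
In species sampling $V$ is the number of singletons plus twice the number of doubletons, the leading part of the variance in the normal limit of Esty (1983). We show that $V$ remains the right normalization for dependent features and unbounded $|Y|$.

**Theorem 6.1.** *Let $P\in\mathscr P$ satisfy $\mathbb E|Y|^2<\infty$, and put $\sigma_n^2=n\mathbb ES_n^2$. Suppose that*
$$
n\mathbb E[S_n^2;\,S_n>\varepsilon\sigma_n]=o(\sigma_n^2)\qquad\text{for every }\varepsilon>0. \tag{19}
$$
*Then $n(\hat M_n-M_n)/\sqrt V\to N(0,1)$ in law along a set of logarithmic density one. If $\sigma_n=O(\sigma_{2n})$, the convergence holds along all $n$.*

Along these sizes, $\hat M_n\pm z\sqrt V/n$ therefore has the nominal Gaussian coverage in the limit. If $\bar\nu(x)\sim cx^{-\alpha}$, then $\sigma_n^2\ge nm_n\gtrsim n^\alpha$, and (19) follows from $\mathbb E|Y|^{2/\alpha}<\infty$.

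*Proof.* Write $v_n=\mathbb ES_n^2$ and $\sigma=\sigma_n$. Since $S_n$ is integer valued, (19) forces $\sigma\to\infty$. By Proposition 2.1 applied to $v_n$, it suffices to prove convergence along the sizes with $v_{n'}\le Av_n$, for each $A$. By (11), $\mathbb Er_n\le2\sqrt{v_{n'}}=o(\sigma)$, so we may consider $Z/\sqrt V$.

*Reduction to rare features.* Let $V(D)$ be computed from the features in $D$. Put $p_{jk}=P(j,k\in Y)$ and $c_{jk}=p_{jk}-p_jp_k$. By (12) and a direct computation,
$$
\begin{aligned}
\mathbb EZ(D)^2&=\sum_{j,k\in D}\big[nc_{jk}\pi_{jk}^{n-1}+n(n-1)c_{jk}^2\pi_{jk}^{n-2}\big],\\
\mathbb EV(D)&=\sum_{j,k\in D}\big[np_{jk}\pi_{jk}^{n-1}+n(n-1)p_{jk}^2\pi_{jk}^{n-2}\big].
\end{aligned} \tag{20}
$$
For $j,k\notin R$, we have $z:=n(1-\pi_{jk})\ge\lambda$, and each summand is at most
$$
(np_{jk}+p_jp_k)\,\pi_{jk}^{n'}\,(1+z)^2e^{-z/2}.
$$
Also $\sum p_{jk}\pi_{jk}^{n'}=v_{n'}$ and $\sum p_jp_k\pi_{jk}^{n'}=\mathbb EM_{n'}^2\le v_{n'}$. Hence
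$$
\mathbb EZ(R^c)^2+\mathbb EV(R^c)\le\gamma_\lambda\sigma^2,\qquad\text{where }\gamma_\lambda\to0\text{ as }\lambda\to\infty. \tag{21}
$$
The triangle inequality gives $|\sqrt V-\sqrt{V(R)}|\le\sqrt{V(R^c)}$. It is therefore enough to prove, for each large fixed $\lambda$, that $Z(R)/\sqrt{V(R)}\to N(0,1)$ and $P(V(R)\ge\sigma^2/3)\to1$.

*Truncation.* By (7), given $Y_{n+1}$ we have $S_n\ge\kappa W(Y_{n+1})$ with probability at least $\kappa=e^{-2\lambda}/2$. So $n\mathbb EW^2\lesssim\sigma^2$, and (19) holds with $W$ in place of $S_n$. Choose $a=a_n=o(\sigma)$ such that $n\mathbb E[W^2;W>a]=o(a^2)$. Replace $Y_i$ by $Y_i\cap R$ if $W(Y_i)\le a$, and by $\emptyset$ otherwise.

With probability tending to one the second case never occurs. Then $V(R)$ is unchanged, and recentring changes $Z(R)$ by at most $n\mathbb E[W;W>a]=o(\sigma)$. Let $\tau^2$ be the mean of $V$ in the new model. By (21) and $nv_{n-1}\geq\sigma^2$, for large $\lambda$ and $n$,
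$$
\tau^2\ge n\mathbb E\big[|Y_1\cap R\cap U^{(1)}|^2;\,W(Y_1)\le a\big]\ge\sigma^2(1-\sqrt{\gamma_\lambda})^2-o(\sigma^2)\ge\sigma^2/2 .
$$
From now on all symbols except $\sigma$ refer to the new model. There we have
$$
p_j\le\lambda/n,\qquad|Y|\le a,\qquad n\mathbb E|Y|^2\lesssim\sigma^2,\qquad n(\mathbb E|Y|)^2=o(\sigma^2).
$$
The last relation holds because $P(Y\ne\emptyset)\to0$. By (20), $|\mathbb EZ^2-\tau^2|\lesssim n(\mathbb E|Y|)^2=o(\sigma^2)$.

*Normal approximation.* We combine Stein's method with a variance bound, as in Chatterjee (2008). Let $Z^{(i)}$ be $Z$ with $Y_i$ replaced by $\emptyset$. Set
$$
\Delta_i=Z-Z^{(i)}=\sum_{j\in Y_i}\big[(1-p_j+np_j)\mathbf 1\{X_{n,j}=1\}-(1-p_j)\mathbf 1\{X_{n,j}=2\}\big]
$$
and $\Lambda=\sum_is_i\Delta_i$. Then $|\Delta_i|\le(1+\lambda)|Y_i|$ and $|\xi_i-s_i|\le\mathbb E|Y|$. Conditional centring gives $\mathbb E[Zf(Z)]=\sum_i\mathbb E[\xi_i(f(Z)-f(Z^{(i)}))]$. By Taylor's formula,
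$$
\big|\mathbb E[Zf(Z)]-\mathbb E[\Lambda f'(Z)]\big|\lesssim\|f'\|_\infty\,n(\mathbb E|Y|)^2+\|f''\|_\infty\,a\sigma^2. \tag{22}
$$
Taking $f(z)=z$ shows that $\mathbb E\Lambda=\tau^2+o(\sigma^2)$.

Replacing $Y_i$ by $\emptyset$ affects the quantities $s_l,\Delta_l,d_{lk}$ only through features $j\in Y_i$ with $X_{n,j}\le3$. Each such feature changes a bounded number of these quantities by a bounded amount, and all of them are $O(a)$. So $\Lambda$ and $V$ change by $O(a|Y_i|)$. Proposition 3.1 gives
$$
\operatorname{Var}\Lambda+\operatorname{Var}V\lesssim a^2\sigma^2=o(\tau^4).
$$
Thus $\Lambda/\tau^2\to1$ and $V/\tau^2\to1$ in $L^1$.

Finally, take $f(z)=\varphi(z/\tau)/\tau$ in (22). We obtain $\mathbb E[(Z/\tau)\varphi(Z/\tau)-\varphi'(Z/\tau)]\to0$, uniformly over $\|\varphi'\|_\infty\le1$ and $\|\varphi''\|_\infty\le2$. The supremum over this class bounds the Wasserstein distance between $Z/\tau$ and $N(0,1)$ (Chen et al. (2011), Lemma 2.4). Both required statements follow. $\square$
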